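# Bounded Tracking Error and an Optimal Berry–Esseen Bound for Efficient Adaptive Designs in Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The Efficient Randomized Adaptive Design (**ERADE**) and its extensions to $K$ treatments steer the allocation counts $N_n$ towards an estimated target $n\hat\rho_n$. The difference between the two is known to be $o_P(\sqrt n)$, and allocations and estimators are known to be asymptotically normal. We find the exact order of the error in both statements. The difference is $O_P(1)$ as soon as the responses have a mean. Almost surely, it is $o(n^{1/p})$ under a moment of order $p$ and $O(\log n)$ under an exponential moment. Under third moments and an exploration condition, which is also necessary, the normal approximation holds uniformly over convex sets at rate $n^{-1/2}$. We prove matching lower bounds. The results cover the D-Tracking rule of Track-and-Stop and give the accuracy of Pearson's test after adaptive allocation.

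## Index of Notation

| Symbol | Meaning |
|---|---|
| $K$, $n$ | Numbers of treatments and of patients |
| $[K]$, $\Delta_K$, $e_k$ | The set $\{1,\dots,K\}$, the probability simplex, the $k$-th basis vector |
| $\lvert x\rvert$ | The $\ell^1$ norm of $x$ |
| $N_n$, $\hat\Theta_n$, $\hat\rho_n$ | Allocation counts, estimated parameter, estimated target |
| $v$, $v_*$ | The target and its smallest coordinate |
| $D_n$ | The tracking error $N_n-n\hat\rho_n$ |
| $d_c(T,\mu)$ | Supremum of $\lvert\mathbb P(T\in\mathcal C)-\mu(\mathcal C)\rvert$ over convex Borel sets $\mathcal C$ |

## 1 Introduction

### 1.1 Motivation: the accuracy of asymptotic theory

A response-adaptive trial aims at allocation proportions that depend on unknown parameters, and it estimates those parameters as patients arrive. Its analysis relies on two approximations. The actual allocation is identified with the estimated target, and the final statistics are treated as Gaussian. The first explains why a design is efficient, and the second calibrates its tests. This paper determines how accurate they are.

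### 1.2 Efficient designs and allocation targets

Hu et al. (2006) gave a lower bound on the asymptotic variance of the allocation proportions. The **Doubly Adaptive Biased Coin Design** of Hu and Zhang (2004) does not attain it. The **ERADE** of Hu et al. (2009) does, for two treatments, and Alkhnefr et al. (2025) gave a version for several treatments.

Our starting point is Theorem 5.1 of Yagouti (2025). It covers every rule that multiplies the target probability of an over-represented treatment by at most $\alpha<1$. For these rules the tracking error is $o_P(\sqrt n)$ and almost surely $O(\sqrt{n\log\log n})$, and central limit theorems hold with the efficient covariance.

Later work has widened the scope of this theorem. Yagouti et al. (2026) add forced exploration of order $o(\sqrt n)$, with the same error bounds, and study sparse targets. Zhang (2026) proves functional limit theorems and Gaussian approximations, under moments of order $2+\epsilon$, for a larger class that includes continuous allocation functions. Baldi Antognini et al. (2026) treat nonparametric targets.

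For a *known* target, bounded imbalance goes back to Efron (1971). To our knowledge, neither a bounded tracking error nor an optimal Berry–Esseen bound has been obtained when the target is estimated.

### 1.3 Normal approximation for adaptively collected data

The usual arguments do not reach the rate $n^{-1/2}$. The sample sizes fluctuate by $\sqrt n$, so replacing them by constants changes the sums of responses by about $n^{1/4}$. The resulting rate $n^{-1/4}$ is unavoidable for general random sums (Landers and Rogge, 1976). It is also the best possible rate for general martingales with bounded third moments (Bolthausen, 1982). In the bandit literature, quantitative central limit theorems with slower rates are available for other algorithms (Han et al., 2024; Halder et al., 2026).

### 1.4 Contributions and outline

We treat the whole class of Yagouti (2025), and we allow any forced exploration of order $o(n)$.

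| | Yagouti (2025), Yagouti et al. (2026) | This paper |
|---|---|---|
| $D_n$ in probability | $o_P(\sqrt n)$ with two moments | $O_P(1)$ with one moment |
| $D_n$ almost surely | $O(\sqrt{n\log\log n})$ | $o(n^{1/p})$ with $p$ moments; $O(\log n)$ with an exponential moment |
| Normal approximation | No rate | A quantitative bound with two moments; $O(n^{-1/2})$ with three moments and an exploration condition |

The tracking bounds (Theorem 4.1) refine the last-passage argument of Hu et al. (2009), which Yagouti (2025) extended to $K$ treatments. We use it to dominate the error by the waiting times of stable queues.

The Berry–Esseen bound (Theorem 5.1) needs a different method. Because $D_n$ is bounded, $N_n$ is within a bounded distance of the zeros of a random map on $\mathbb R^K$ that does not depend on the design. Counted with signs, these zeros add up to one, and the expectation of the signed count involves only sums with *deterministic* numbers of terms. This is a signed form of the Kac–Rice formula (Azaïs and Wschebor, 2009). Skovgaard (1990) used related formulas for the densities of estimators. The truncation and smoothing steps are classical (Bhattacharya and Rao, 1976).

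Sections 2 and 3 give the setting and the known results. Sections 4 and 5 prove the two theorems and their optimality. Section 6 treats Pearson's test.

## 2 Definitions and Notations

### 2.1 Setup

**Responses and assignments.** Let $K\ge2$. Patient $m$ has a potential response $\xi_{m,k}\in\mathbb R^{d_k}$ to treatment $k$, and the vectors $\xi_m=(\xi_{m,k})_k$ are i.i.d. Put
$$\theta_k=\mathbb E\xi_{1,k},\qquad \eta_{m,k}=\xi_{m,k}-\theta_k,\qquad \Theta=(\theta_k)_k\in\mathbb R^d,\qquad d=\sum_kd_k .$$
The assignment is $X_m\in\{e_1,\dots,e_K\}$. Let $\mathcal F_m$ be generated by the first $m$ assignments and observed responses, and let $p_m=\mathbb E[X_m\mid\mathcal F_{m-1}]$. The vector $\xi_m$ is independent of $(\mathcal F_{m-1},X_m)$. Define
$$N_n=\sum_{m\le n}X_m,\qquad M_n=\sum_{m\le n}(X_m-p_m),\qquad Q_{n,k}=\sum_{m\le n}X_{m,k}\eta_{m,k},\qquad Q_n=(Q_{n,k})_k .$$

**Estimation.** Fix a weight $\nu\ge0$ and initial guesses $\theta_{0,k}$. The estimator $\hat\Theta_n=(\hat\theta_{n,k})_k$ is
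$$\hat\theta_{n,k}=\frac{\sum_{m\le n}X_{m,k}\xi_{m,k}+\nu\theta_{0,k}}{N_{n,k}+\nu},$$
with value $\theta_{0,k}$ if the denominator vanishes. Yagouti (2025) uses $\nu=1$, and $\nu=0$ gives sample means. In all cases
$$(N_{n,k}+\nu)(\hat\theta_{n,k}-\theta_k)=Q_{n,k}+\nu(\theta_{0,k}-\theta_k).\tag{2.1}$$

**Target.** Let $\rho:\mathbb H\to\Delta_K$ be Borel, where $\mathbb H=\prod_k\mathbb H_k$ contains a neighbourhood of $\Theta$ and all possible values of the estimator. Put
$$v=\rho(\Theta),\qquad \hat\rho_n=\rho(\hat\Theta_n),\qquad D_n=N_n-n\hat\rho_n .$$
We will use the identity
$$|x|=2\sum_kx_k^+\qquad\text{whenever }\sum_kx_k=0.\tag{2.2}$$

### 2.2 Examples of Targets

**Example 2.1 (Binary responses).** Common targets take $\rho_k(z)$ proportional to $1/(1-z_k)$, to $\sqrt{z_k}$, or to $\sqrt{z_k(1-z_k)}$. Each is bounded below by $K^{-1}\min_jz_j(1-z_j)$.

**Example 2.2 (Unknown variances).** If $\xi_{m,k}$ consists of an outcome and its square, then $\rho$ may depend on means and variances, as the Neyman allocation does.

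## 3 ERADE with K Treatments, Yagouti (2025)

### 3.1 Allocation Rule

Fix $\alpha\in[0,1)$ and a deterministic nondecreasing sequence $0\le b_m=o(m)$. We consider every design such that, for all $m$ and $k$,
$$N_{m,k}>\max\{m\hat\rho_{m,k},\,b_m\}\quad\Longrightarrow\quad p_{m+1,k}\le\alpha\hat\rho_{m,k}.\tag{3.1}$$
The probabilities may otherwise depend on the past in any way. The designs of Yagouti (2025), with $m_0$ initial patients per treatment, satisfy (3.1) with $b_m=Km_0$. A growing $b_m$ allows forced exploration.

### 3.2 Conditions

**Conditions A.** For every $k\in[K]$:

- (A1) $\mathbb E|\xi_{1,k}|<\infty$.
- (A2) $\mathbb E|\xi_{1,k}|^2<\infty$, and $V_k=\operatorname{Cov}(\xi_{1,k})$ is invertible.

**Conditions B.**

- (B1) $v_*>0$ and $\rho$ is $L$-Lipschitz near $\Theta$, for some $L\ge1$. Moreover, either $\rho$ is continuous with positive coordinates on $\mathbb H$, or $\min_kN_{n,k}\to\infty$ a.s.
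- (B2) $\rho(z)=v+G(z-\Theta)+O(|z-\Theta|^2)$ as $z\to\Theta$, where $G=(G_1,\dots,G_K)$ has blocks of size $K\times d_k$.

**Condition C.** $\mathbb P(\min_kN_{n,k}<n^{1/4})=O(n^{-1/2})$.

A positive continuous target that is twice differentiable at $\Theta$ satisfies (B1) and (B2). Lemma A.3 verifies Condition C for the standard designs. We write $V=\operatorname{diag}(V_k/v_k)$.

### 3.3 Known Asymptotic Properties

**Theorem 3.1 (Theorem 5.1 in Yagouti (2025)).** *Consider scalar responses with finite variance, and a positive continuous target that is twice differentiable at $\Theta$. For the designs of that work:*

*(i) $D_n=o_P(\sqrt n)$, and both $D_n$ and $N_n-nv$ are $O(\sqrt{n\log\log n})$ a.s.*

*(ii) $\sqrt n(\hat\Theta_n-\Theta)$ converges in law to $\mathcal N(0,V)$. The vectors $\sqrt n(N_n/n-v)$ and $\sqrt n(\hat\rho_n-v)$ converge jointly to the same $\mathcal N(0,GVG^\top)$ vector.*

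Our proofs do not use this theorem. Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the response laws, $\rho$, $\nu$, $(\theta_{0,k})$, $\alpha$ and $(b_m)$, but not on $n$.

## 4 The Tracking Error

### 4.1 Definition and Setup

We use the usual stack representation of the responses. Take mutually independent variables $\eta^k_j$, for $j\in\mathbb Z$ and $k\in[K]$, with the law of $\eta_{1,k}$. The $j$-th patient assigned to treatment $k$ has response $\theta_k+\eta^k_j$. Entries with $j\le0$ are needed only in Section 5.

Assignments are generated from independent uniform variables $U_m$, independent of the stacks. Put $\kappa=(1-\alpha)/4$, and fix disjoint intervals $I_k\subset[0,1]$ of lengths $(1-3\kappa)v_k$. At step $m$, treatment $k$ receives the initial segment of $I_k$ of length $\min\{p_{m,k},(1-3\kappa)v_k\}$. The rest of $[0,1]$ is shared out, from left to right, so that treatment $k$ has total length $p_{m,k}$. The position of $U_m$ then determines $X_m$.

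This construction preserves the law of the observed process. With $B_{m,k}=\mathbf 1\{U_m\in I_k\}$, it gives
$$p_{m,k}\le(1-3\kappa)v_k\quad\Longrightarrow\quad X_{m,k}\le B_{m,k}.\tag{4.1}$$

Let $n_0=\lfloor n/2\rfloor$ and $c_0=\kappa v_*^2/(4L)$. Define the nonnegative variables
$$R_n=\sum_k\max_{0\le\ell\le n}\sum_{m=\ell+1}^n\big(B_{m,k}-(1-2\kappa)v_k\big),\qquad W_n=\max_{n_0\le\ell\le n}\big(|Q_n-Q_\ell|-c_0(n-\ell)\big).$$
The variable $R_n$ is independent of the stacks. For $\delta,\gamma>0$, put
$$\mathcal E_n=\big\{|\hat\Theta_m-\Theta|\le\delta\text{ and }|N_m/m-v|\le\delta\text{ for all }n_0\le m\le n\big\},$$
$$\pi_n(\gamma)=\mathbb P\Big(\max_{\gamma n\le m\le n}|\hat\Theta_m-\Theta|>\gamma\Big).$$
We fix $\delta\le v_*/8$ so small that $\rho$ is $L$-Lipschitz on the closed $\delta$-ball around $\Theta$ and
$$(1+L+2L/v_*)\,\delta\le\kappa v_*/2.\tag{4.2}$$

### 4.2 Asymptotic Results

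Throughout this subsection we assume (3.1), (A1) and (B1).

**Lemma 4.1.** *Almost surely $\hat\Theta_n\to\Theta$ and $N_n/n\to v$, so $\mathcal E_n$ holds for all large $n$. Moreover, for $\gamma=\delta/(6K(L+4))$,*
$$\mathbb P(\mathcal E_n^c)\le\pi_n(\gamma)+C/n .$$

*Proof.* Fix $k$ and $n_1\le m$, and put $\bar\rho=\max_{n_1\le j\le m}\hat\rho_{j,k}$. Let $\ell$ be the last $j\in[n_1,m]$ with $N_{j,k}\le\max\{j\hat\rho_{j,k},b_j\}$, or $\ell=n_1$ if there is none. Then $N_{\ell,k}\le\ell\bar\rho+b_m+n_1$, and $p_{j+1,k}\le\bar\rho$ for $\ell<j<m$. Hence
$$N_{m,k}\le m\bar\rho+n_1+b_m+1+2\max_{j\le m}|M_j|.\tag{4.3}$$

Each $\hat\theta_{n,k}$ is eventually constant or, by the strong law for its stack, tends to $\theta_k$. Under either alternative in (B1), $\hat\rho_n$ therefore tends to some $u\in\Delta_K$ with positive coordinates. Since $M_n=o(n)$ a.s., letting $m\to\infty$ and then $n_1\to\infty$ in (4.3) gives $\limsup N_{m,k}/m\le u_k$. By (2.2), $N_n/n\to u$. Every treatment is thus used infinitely often, so $\hat\Theta_n\to\Theta$ and $u=v$.

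Doob's inequality gives $\mathbb P(\max_{j\le n}|M_j|>\gamma n)\le C/n$. Outside this event and the event defining $\pi_n(\gamma)$, apply (4.3) with $n_1=\lceil\gamma n\rceil$. For large $n$ and $n_0\le m\le n$, it gives $N_{m,k}-mv_k\le(L+4)\gamma n$. By (2.2), $\mathcal E_n$ holds. ∎

**Lemma 4.2.** *For large $n$, on $\mathcal E_n$,*
$$|D_n|\le C(1+R_n+W_n).$$

*Proof.* For $n_0\le m\le n$ we have $N_{m,k}\ge mv_*/2>b_m$ and $|\hat\rho_{m,k}-v_k|\le\kappa v_k$. In particular $\alpha\hat\rho_{m,k}\le(\alpha+\kappa)v_k=(1-3\kappa)v_k$. By (3.1) and (4.1), $D_{m,k}>0$ implies $X_{m+1,k}\le B_{m+1,k}$.

Fix $k$. Let $\ell$ be the last $m\in[n_0,n]$ with $D_{m,k}\le0$, or $\ell=n_0$ if there is none, and put $h=n-\ell$. In the second case $\ell\le h$. So in both cases
$$D_{\ell,k}\le(1+L)\delta h,\qquad N_{n,k}-N_{\ell,k}\le1+R_n+(1-2\kappa)v_kh .$$
Subtracting two instances of (2.1) gives, for every $j\in[K]$,
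$$(N_{n,j}+\nu)(\hat\theta_{n,j}-\hat\theta_{\ell,j})=Q_{n,j}-Q_{\ell,j}-(N_{n,j}-N_{\ell,j})(\hat\theta_{\ell,j}-\theta_j).$$
It follows that $\ell|\hat\rho_n-\hat\rho_\ell|\le(2L/v_*)(|Q_n-Q_\ell|+\delta h)$. Therefore
$$\begin{aligned}
D_{n,k}&=D_{\ell,k}+(N_{n,k}-N_{\ell,k})-h\hat\rho_{n,k}-\ell(\hat\rho_{n,k}-\hat\rho_{\ell,k})\\
&\le1+R_n+\frac{2L}{v_*}|Q_n-Q_\ell|-h\Big[\kappa v_*-\Big(1+L+\frac{2L}{v_*}\Big)\delta\Big]\\
&\le1+R_n+\frac{2L}{v_*}W_n,
\end{aligned}$$
by (4.2). Now apply (2.2). ∎

**Theorem 4.1.** *Under (A1) and (B1), every design satisfying (3.1) has the following properties.*

*(i) $N_n-n\hat\rho_n=O_P(1)$.*

*(ii) If $\mathbb E|\xi_1|^p<\infty$ for some $p\ge1$, then $N_n-n\hat\rho_n=o(n^{1/p})$ a.s.*

*(iii) If $\mathbb Ee^{t|\xi_1|}<\infty$ for some $t>0$, then $N_n-n\hat\rho_n=O(\log n)$ a.s.*

*Proof.* By Lemmas 4.1 and 4.2, it suffices to prove these bounds for $R_n$ and $W_n$. The summands in $R_n$ are bounded and have mean $-\kappa v_k$, so Lemma A.1 applies to $R_n$.

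The sequence $(W_n)$ is a function of the observed process, so we may study it in the model of Section 2. Write $\eta_{m,k}=\eta'_{m,k}+\eta''_{m,k}$, where $\eta'_{m,k}$ is a centred truncation at a level so high that $\sum_k\mathbb E|\eta''_{1,k}|\le c_0/4$. Define $Q'_n$ as $Q_n$, with $\eta'$ in place of $\eta$. Then $W_n\le W'_n+W''_n$, where
$$W'_n=\max_{\ell\le n}\Big(|Q'_n-Q'_\ell|-\frac{c_0}2(n-\ell)\Big),\qquad W''_n=\max_{\ell\le n}\sum_{m=\ell+1}^n\Big(\sum_k|\eta''_{m,k}|-\frac{c_0}2\Big).$$
The martingale $Q'$ has bounded increments. For $x>0$, Azuma's inequality gives
$$\mathbb P(W'_n>x)\le2d\sum_{h\ge1}\exp\{-c(x+c_0h/2)^2/h\}\le Ce^{-cx}.$$
Hence $W'_n=O_P(1)$, and $W'_n=O(\log n)$ a.s. by Borel–Cantelli. Lemma A.1 gives the three bounds for $W''_n$. ∎

### 4.3 Optimality

The following lower bounds do not require (3.1).

**Proposition 4.1.** *Assume (A1), $v_*>0$, and that $\rho$ is continuously differentiable near $\Theta$, with derivative $G$ at $\Theta$. Consider any design with $N_n/n\to v$ a.s.*

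*(i) $D_n$ does not tend to $0$ in probability.*

*(ii) If $G_k$ is injective and $\mathbb E|\xi_{1,k}|^p=\infty$ for some $k$ and $p>1$, then $\limsup|D_n|/n^{1/p}=\infty$ a.s.*

*(iii) Suppose that, for some $k$, either (a) $G_k\ne0$ and $\xi_{1,k}$ has support $\mathbb R^{d_k}$, or (b) $\liminf_mp_{m,k}>p_*$ a.s. for a constant $p_*>0$. Then $\limsup|D_n|/\log n>0$ a.s.*

*Proof.* Let $j=j(m)$ be the treatment given to patient $m$. We have
$$D_m-D_{m-1}=e_j-\hat\rho_{m-1}-m(\hat\rho_m-\hat\rho_{m-1}),\qquad \hat\theta_{m,j}-\hat\theta_{m-1,j}=\frac{\xi_{m,j}-\hat\theta_{m-1,j}}{N_{m,j}+\nu}.$$
Since $\hat\Theta_m\to\Theta$, it follows that almost surely
$$D_m-D_{m-1}=\Upsilon_m+o(1)(1+|\eta_{m,j}|),\qquad \Upsilon_m=e_j-v-G_j\eta_{m,j}/v_j.\tag{4.4}$$

(i) Given $\mathcal F_{m-1}$ and $X_m$, the vector $\Upsilon_m$ has one of $K$ fixed laws, with mean $e_j-v\neq0$. So for some $c>0$, the event $\{|\Upsilon_m|\ge c,\ |\eta_{m,j}|\le1/c\}$ has probability at least $c$ for every $m$. The claim follows from (4.4).

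(ii) Borel–Cantelli gives $\limsup_i|\eta^k_i|/i^{1/p}=\infty$. The entry $\eta^k_i$ is observed at a time equivalent to $i/v_k$. Apply (4.4) at these times.

(iii) In case (a), choose $u$ near $-e_k$ such that $u^\top G_k\ne0$ and $\langle u,e_j-v\rangle>0$ for all $j\ne k$. Whichever treatment is assigned, $\langle u,\Upsilon_m\rangle$ is then positive with positive probability. For some $c\in(0,1)$, the event
$$\mathcal A_m=\{\langle u,\Upsilon_m\rangle\ge c,\ |\eta_{m,j(m)}|\le1/c\}$$
therefore has probability at least $c$ given $\mathcal F_{m-1}$. In case (b), take $u=e_k$ and enlarge $\mathcal A_m$ by the event $\{p_{m,k}\le p_*\}$, which occurs finitely often. The same bound holds for small $c$.

Define $\beta$ by $c^\beta=2^{-1/2}$, and cut $(2^i,2^{i+1}]$ into blocks of length $\lceil\beta i\rceil$. Given the past, $\mathcal A_m$ occurs throughout a block with probability at least $c2^{-i/2}$. The number of blocks is of order $2^i/i$. By Borel–Cantelli, such a block exists for all large $i$. Across it, $\langle u,D_m\rangle$ increases by at least $c\beta i/2$, by (4.4). ∎

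Case (b) includes ERADE with $\alpha>0$. Case (a) shows that, with Gaussian responses and $G\ne0$, no consistent design improves on $\log n$.

**Remark 4.1.** Theorem 3.1 also allows a remainder $o(N_{n,k}^{-1/2})$ in the estimator. Bounded tracking is impossible in that generality. If $G_k\ne0$, a remainder $(-1)^nn^{-3/4}$ makes $D_n$ jump by order $n^{1/4}$ at each step.

## 5 The Normal Approximation

### 5.1 Definition and Setup

In this section we assume (3.1), (A2), (B1) and (B2). Put $r_n=|\hat\Theta_n-\Theta|+|N_n/n-v|$.

**Definition 5.1.** *An $\mathcal F_n$-measurable $T_n\in\mathbb R^q$ is a* smooth statistic *if there are matrices $H_1,H_2$ and constants $\delta_1,C_1>0$ such that $H=H_1+H_2G$ has rank $q$ and*
$$\big|T_n/\sqrt n-H_1(\hat\Theta_n-\Theta)-H_2(N_n/n-v)\big|\le C_1(r_n^2+1/n)\qquad\text{whenever }r_n\le\delta_1 .$$

**Example 5.1.** The vector $\sqrt n(\hat\Theta_n-\Theta)$ is smooth. So are $\sqrt n(N_{n,k}/n-v_k)$ and $\sqrt n(\hat\rho_{n,k}-v_k)$ when row $k$ of $G$ is nonzero. If $G$ has rank $K-1$, the vectors $\sqrt n(N_n/n-v)$ and $\sqrt n(\hat\rho_n-v)$ are smooth after deleting their redundant last coordinate.

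Fix a smooth statistic. Constants may now also depend on $H_1,H_2,\delta_1,C_1$. We decrease $\delta$ so that $2\delta\le\delta_1$ and the remainder bound in (B2) holds on the $\delta$-ball. Put
$$J=\operatorname{diag}(v_k^{-1}\mathrm{Id}_{d_k}),\qquad A=GJ,\qquad \Sigma=\operatorname{diag}(v_kV_k),$$
so that $J\Sigma J=V$. As for independent sums, the error will be measured by
$$\varepsilon_n=\sum_k\mathbb E\Big[|\eta_{1,k}|^2\min\Big\{1,\frac{|\eta_{1,k}|}{\sqrt n}\Big\}\Big].$$
We have $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\ge\varepsilon_1>0$. Throughout, $n$ is large.

**Truncated walks.** Let $\bar\eta^k_j$ be $\eta^k_j\mathbf 1\{|\eta^k_j|\le\sqrt n\}$ minus its mean. That mean has norm at most $\varepsilon_n/\sqrt n$, and
$$|\bar\eta^k_j|\le2\sqrt n,\qquad \operatorname{Cov}(\bar\eta^k_j)=V_k+O(\varepsilon_n),\qquad \mathbb E|\bar\eta^k_j|^i\le2^in^{i/2-1}\varepsilon_n\quad(i\ge3).\tag{5.1}$$
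Let $S_k:\mathbb R\to\mathbb R^{d_k}$ be continuous, with $S_k(0)=0$ and slope $\bar\eta^k_j$ on $[j-1,j]$. For $t\in\mathbb R^K$, put $S(t)=(S_k(t_k))_k$.

Let $\mathcal T_n$ be the event that $|\eta^k_j|\le\sqrt n$ for all $k$ and all $1\le j\le n$. Then
$$\mathbb P(\mathcal T_n^c)\le\varepsilon_n,\qquad \max_{\ell\le n}|Q_\ell-S(N_\ell)|\le\sqrt n\,\varepsilon_n\quad\text{on }\mathcal T_n.\tag{5.2}$$

**Smoothing.** Let $\zeta$ be the vector of Lemma A.2, independent of everything else. Its law does not depend on $n$ and has moments of all orders. Put $Z(t)=S(t)+\zeta$. Let $\varphi_n$ be the density of $\mathcal N(0,n\Sigma)$, and let
$$g_n(x)=n^{-d/2}(1+|x|/\sqrt n)^{-d-2}.$$
By Lemma A.2, for $a\in\mathbb Z^K$ with $nv_k/8\le a_k\le2n$ for all $k$, the density $f_a$ of $Z(a)$ satisfies
$$|f_a-\varphi_n|\le C\big(\varepsilon_n+|a-nv|/n\big)g_n.\tag{5.3}$$
In particular $f_a\le Cg_n$.

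**A random map.** Define $\Phi:\mathbb R^K\to\mathbb R^K$ by
$$\Phi(t)=t-nv-AZ(t).$$
Let $\mathbb I=[0,1)^K$. On each cube $a+\mathbb I$, with $a\in\mathbb Z^K$, the map $\Phi$ is affine. Its matrix $P_a$ has independent columns $e_k-G_k\bar\eta^k_{a_k+1}/v_k$. Put $\Pi_a=\prod_k(1+|\bar\eta^k_{a_k+1}|)$. Multilinearity of the determinant and independence give
$$\mathbb E\det P_a=1,\qquad |\det P_a|+\sup_{s\in\mathbb I}|P_as|\le C\Pi_a,\qquad \mathbb E\Pi_a^2\le C.\tag{5.4}$$
Finally, define the signed weights and the index set
$$w_a=\det P_a\int_{\mathbb I}\mathbf 1_{\mathbb I}(\Phi(a)+P_as)\,ds,\qquad \mathcal B=\{a\in\mathbb Z^K:|a-nv|\le v_*n/8\}.$$

### 5.2 Asymptotic Results

We first show that $N_n$ is an approximate zero of $\Phi$.

**Lemma 5.1.** *Put $\Xi_n=1+|D_n|+|Q_n|^2/n$. There is a random vector $\tilde Q_n$ with $T_n=HJ\tilde Q_n/\sqrt n$ such that, on $\mathcal E_n$,*
$$|Q_n|\le Cn,\qquad |N_n-nv-AQ_n|+|\tilde Q_n-Q_n|\le C\Xi_n .$$

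*Proof.* On $\mathcal E_n$, (2.1) gives $|Q_n|\le Cn$ and $n|\hat\Theta_n-\Theta|\le C(1+|Q_n|)$. The Lipschitz property then gives $nr_n\le C(1+|D_n|+|Q_n|)$. Since $|D_n|\le2n$, we obtain $nr_n^2\le C\Xi_n$.

By (2.1) and (B2), respectively,
$$|n(\hat\Theta_n-\Theta)-JQ_n|\le C(1+nr_n^2),\qquad |N_n-nv-nG(\hat\Theta_n-\Theta)|\le|D_n|+Cnr_n^2 .$$
These give the bound on $N_n$. With Definition 5.1 they also give $|\sqrt nT_n-HJQ_n|\le C\Xi_n$. Take $\tilde Q_n=Q_n+(HJ)^+(\sqrt nT_n-HJQ_n)$, where $(HJ)^+$ is a right inverse of $HJ$. ∎

**Lemma 5.2.** *We have $|w_a|\le1$. There is an event $\mathcal G_n$, with $\mathbb P(\mathcal G_n^c)=O(n^{-r})$ for every $r$, on which*
$$\Phi^{-1}(\mathbb I)\subset\mathcal B+\mathbb I\qquad\text{and}\qquad\sum_{a\in\mathcal B}w_a=1 .$$

*Proof.* A change of variables gives
$$w_a=\operatorname{sgn}(\det P_a)\operatorname{vol}\big(\mathbb I\cap\Phi(a+\mathbb I)\big),\tag{5.5}$$
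so $|w_a|\le1$.

Let $\mathcal G_n$ be the event that $|AZ(t)|\le v_*(n+|t|)/64$ for all $t\in\mathbb R^K$. For fixed $x>0$, Bernstein's inequality and (5.1) give
$$\mathbb P\big(|S_k(j)|>x(n+|j|)\big)\le C\exp\{-c(n+|j|)/\sqrt n\},\qquad j\in\mathbb Z .$$
Summing over $j$, interpolating, and using the moments of $\zeta$ gives the bound on $\mathbb P(\mathcal G_n^c)$.

On $\mathcal G_n$, the relation $\Phi(t)\in\mathbb I$ implies $|t-nv|\le2K+v_*n/16$. This proves the inclusion.

Also on $\mathcal G_n$, the homotopy $t-s(nv+AZ(t))$, $0\le s\le1$, tends to infinity with $|t|$, uniformly in $s$. So on a large ball, $\Phi$ has Brouwer degree one at every $y\in\mathbb I$. Exclude the null set of those $y$ lying in the image of a face of a cube, or of a cube with $\det P_a=0$. For all other $y\in\mathbb I$, the degree equals
$$\sum_{a\in\mathcal B}\operatorname{sgn}(\det P_a)\,\mathbf 1\{y\in\Phi(a+\mathbb I)\}.$$
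Integrate over $y\in\mathbb I$ and use (5.5). ∎

The expected signed count is Gaussian to the required accuracy.

**Lemma 5.3.** *For a Borel set $\mathcal K\subset\mathbb R^d$, put $F=\sum_{a\in\mathcal B}w_a\mathbf 1_{\mathcal K}(Z(a))$. Uniformly in $\mathcal K$,*
$$\Big|\mathbb EF-\int_{\mathcal K}\varphi_n\Big|\le C\varepsilon_n .$$

*Proof.* For $a\in\mathcal B$, the pair $(P_a,\Pi_a)$ is independent of $Z(a)$, and its law does not depend on $a$. Let $(P,\Pi)$ have this law. Then
$$\mathbb EF=\mathbb E\Big[\det P\int_{\mathbb I}\int_{\mathcal K}\sum_{a\in\mathcal B}\mathbf 1_{\mathbb I}(a-nv-Ax+Ps)f_a(x)\,dx\,ds\Big].$$
For each $(x,s,P)$, exactly one $a^*\in\mathbb Z^K$ satisfies $a^*-nv-Ax+Ps\in\mathbb I$, and $|a^*-nv|\le C(|x|+\Pi)$.

If $a^*\in\mathcal B$, the inner sum is $f_{a^*}(x)$, and (5.3) applies. Otherwise the sum is zero, while $|a^*-nv|/n>v_*/8$ and $\varphi_n\le Cg_n$. In both cases the sum differs from $\varphi_n(x)$ by at most
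$$C\big(\varepsilon_n+(|x|+\Pi)/n\big)g_n(x).$$
Now use (5.4), together with $\int g_n\le C$ and $\int|x|g_n(x)\,dx\le C\sqrt n$. ∎

Next we compare the trial with the points that carry weight. Put $\lambda=(\lfloor3nv_k/4\rfloor)_k$. For $a\in\mathcal B$,
$$nv_k/8\le a_k-\lambda_k\le3nv_k/8+1.\tag{5.6}$$
For a constant $\sigma\in(0,1]$, define
$$Y_a=\sup_{t\ge a-\lambda}\big(|S(t)-S(a)|-\sigma|t-a|\big),$$
where the inequality between vectors is coordinatewise. Put
$$\Lambda'_a=\sqrt n\,\varepsilon_n+Y_a+R_n+|\zeta|,\qquad \Lambda_a=\Lambda'_a+|Z(a)|^2/n .$$
Note that $Y_a\ge0$ and $\Lambda'_a\ge\varepsilon_1$.

**Lemma 5.4.** *There are constants $\sigma$ and $C_2$ such that, for every $a\in\mathcal B$ with $w_a\ne0$:*

*(i) on $\mathcal G_n$, $|Z(t)-Z(a)|\le C_2\Lambda_a$ for all $t\in\Phi^{-1}(\mathbb I)$;*

*(ii) on $\mathcal E_n\cap\mathcal T_n$, $|\tilde Q_n-Z(a)|\le C_2\Lambda_a$.*

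*Proof.* Take $\sigma\le c_0$ with $\sigma\|A\|\le1/2$, where $\|A\|$ is the operator norm. The constants $C$ in this proof do not depend on $\sigma$.

Since $w_a\ne0$, some point of $a+\mathbb I$ is mapped into $\mathbb I$. Hence $|\Phi(a)|\le C(1+Y_a)$. The identity $t-a=\Phi(t)-\Phi(a)+A(S(t)-S(a))$ then gives
$$|t-a|\le C(\Lambda_a+|\Phi(t)|)\qquad\text{for all }t\ge a-\lambda.\tag{5.7}$$

(i) By Lemma 5.2 and (5.6), every $t\in\Phi^{-1}(\mathbb I)$ satisfies $t\ge a-\lambda$. Apply (5.7) and the definition of $Y_a$.

(ii) Put $u=|N_n-a|$. For $n_0\le\ell\le n$ we have $N_{\ell,k}\ge7v_kn_0/8\ge a_k-\lambda_k$, and $|N_\ell-a|\le u+n-\ell$. By (5.2),
$$|Q_\ell-Z(a)|\le\Lambda_a+\sigma(u+n-\ell).\tag{5.8}$$
Since $\sigma\le c_0$, this implies $W_n\le2\Lambda_a+2\sigma u$. Lemma 4.2 gives $|D_n|\le C(\Lambda_a+\sigma u)$.

Either $|Q_n|\le2|Z(a)|$ or $|Q_n|\le2|Q_n-Z(a)|$. As $|Q_n|\le Cn$, it follows that
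$$|Q_n|^2/n\le4|Z(a)|^2/n+C|Q_n-Z(a)| .$$
Thus $\Xi_n\le C(\Lambda_a+\sigma u)$. Lemma 5.1 and (5.2) now give $|\Phi(N_n)|\le C(\Lambda_a+\sigma u)$.

By (5.7) with $t=N_n$, we have $u\le C(\Lambda_a+\sigma u)$. Fix $\sigma$ so that $C\sigma\le1/2$ in this inequality. Then $u$ and $\Xi_n$ are at most $C\Lambda_a$. The claim follows from Lemma 5.1 and (5.8) with $\ell=n$. ∎

Finally, little weight falls near the boundary of a convex set.

**Lemma 5.5.** *For a convex set $\mathcal K\subset\mathbb R^d$, put*
$$F^\partial=\sum_{a\in\mathcal B}|w_a|\,\mathbf 1\{\operatorname{dist}(Z(a),\partial\mathcal K)\le C_2\Lambda_a\}.$$
*Then $\mathbb EF^\partial\le C\varepsilon_n$, uniformly in $\mathcal K$.*

*Proof.* **Step 1: decoupling.** Write $Z(a)=S(a-\lambda)+Z'_a$. The vector $(Z'_a,P_a,\Pi_a,\Lambda'_a)$ depends only on $\zeta$, the uniform variables, and the entries $\eta^k_j$ with $j>a_k-\lambda_k$. It is therefore independent of $S(a-\lambda)$, and its law does not depend on $a$.

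Let $(Z',P,\Pi,\Lambda')$ have this law, and let $\mu_a$ be the law of $S(a-\lambda)$. Then
$$\mathbb EF^\partial\le C\,\mathbb E\Big[\Pi\int_{\mathbb I}\sum_{a\in\mathcal B}\mu_a(\mathcal O_a-Z')\,ds\Big],\tag{5.9}$$
where
$$\mathcal O_a=\big\{x:\ a-nv-Ax+Ps\in\mathbb I,\ \ \operatorname{dist}(x,\partial\mathcal K)\le C_2(\Lambda'+|x|^2/n)\big\}.$$

**Step 2: the sum over $a$.** Let $\mathcal O_a^+$ be the open $1$-neighbourhood of $\mathcal O_a$. Add to $S(a-\lambda)$ a fresh copy of $\zeta$, which has norm less than $1$ with fixed positive probability. By (5.3) and (5.6),
$$\mu_a(\mathcal O_a-Z')\le C\int_{\mathcal O_a^+}g_n(x-Z')\,dx .$$
The first condition defining $\mathcal O_a$ shows that each $x$ belongs to at most $C$ of the sets $\mathcal O_a^+$. The second shows that any such $x$ satisfies $\operatorname{dist}(x,\partial\mathcal K)\le C(\Lambda'+|x|^2/n)$.

Substitute $x=Z'+\sqrt n\,y$. Put $\mathcal K'=(\mathcal K-Z')/\sqrt n$ and $\omega=\Lambda'+|Z'|^2/n\ge\varepsilon_1$. The sum in (5.9) is at most
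$$C\int(1+|y|)^{-d-2}\,\mathbf 1\Big\{\operatorname{dist}(y,\partial\mathcal K')\le\frac{C(\omega+|y|^2)}{\sqrt n}\Big\}\,dy .$$
Applying Lemma B.3 on the shells $2^j\le1+|y|<2^{j+1}$ bounds this by
$$C\sum_{j\ge0}2^{-j(d+2)}\,2^{j(d-1)}\,\frac{\omega+4^j}{\sqrt n}\le\frac{C\omega}{\sqrt n}.$$

**Step 3: moments.** It remains to show that $\mathbb E[\Pi\omega]\le C\sqrt n\,\varepsilon_n$. The variable $\Pi_a$ is independent of $(R_n,\zeta,Z'_a)$. We have $\mathbb E|Z'_a|^2\le Cn$, and $\mathbb ER_n\le C$ by Lemma A.1.

To bound $Y_a$, treat separately the $d$ coordinates of $S$, the two signs, and the two directions from $a_k$. In the forward direction, remove the first increment. This gives $Y_a\le\Pi_a+Y'_a$, where $Y'_a$ is a sum of $4d$ suprema of random walks with drift $-\sigma/d$ and bounded variances. None of these walks uses an entry $\bar\eta^k_{a_k+1}$.

Thus $Y'_a$ is independent of $\Pi_a$, and $\mathbb EY'_a\le C$ by Lemma B.1. By (5.4), $\mathbb E[\Pi_aY_a]\le C$. ∎

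We can now state the main result.

**Theorem 5.1.** *Assume (A2), (B1) and (B2), and let $T_n$ be a smooth statistic.*

*(i) There are constants $\gamma,C>0$, the same for all designs satisfying (3.1) with given $\alpha$ and $(b_m)$, such that for all $n$*
$$d_c\big(T_n,\mathcal N(0,HVH^\top)\big)\le C\varepsilon_n+\pi_n(\gamma).$$
*Both terms tend to zero.*

*(ii) If the design also satisfies Condition C and $\mathbb E|\xi_1|^p<\infty$ for some $p\in(2,3]$, this bound is $O(n^{1-p/2})$. In particular, under third moments,*
$$d_c\big(T_n,\mathcal N(0,HVH^\top)\big)=O(n^{-1/2}).$$

*(iii) Suppose that no row of $G$ vanishes. For every $k$ and all large $n$,*
$$d_c\big(\sqrt n(N_{n,k}/n-v_k),\ \mathcal N(0,(GVG^\top)_{kk})\big)\ge c\,n^{-1/2}.$$
*If these $K$ distances are all $O(n^{-1/2})$, then Condition C holds.*

*Proof.* (i) Since $\varepsilon_n\ge\varepsilon_1/\sqrt n$, we may assume that $n$ is large. Let $\mathcal C\subset\mathbb R^q$ be a convex Borel set, and put $\mathcal K=\{x:HJx/\sqrt n\in\mathcal C\}$. Then $\mathcal K$ is convex, and
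$$\{T_n\in\mathcal C\}=\{\tilde Q_n\in\mathcal K\},\qquad \int_{\mathcal K}\varphi_n=\mathcal N(0,HVH^\top)(\mathcal C).$$

Work on $\mathcal G_n$. Suppose that a point $x$ satisfies $|x-Z(a)|\le C_2\Lambda_a$ for all $a\in\mathcal B$ with $w_a\ne0$. If $\mathbf 1_{\mathcal K}(x)\ne\mathbf 1_{\mathcal K}(Z(a))$, the segment from $x$ to $Z(a)$ meets $\partial\mathcal K$. Since the weights sum to one,
$$|\mathbf 1_{\mathcal K}(x)-F|=\Big|\sum_{a\in\mathcal B}w_a\big(\mathbf 1_{\mathcal K}(x)-\mathbf 1_{\mathcal K}(Z(a))\big)\Big|\le F^\partial .$$
On $\mathcal E_n\cap\mathcal T_n$, Lemma 5.4(ii) allows $x=\tilde Q_n$. Otherwise Lemma 5.4(i) allows $x=Z(t)$, for any $t$ in the nonempty set $\Phi^{-1}(\mathbb I)$. Replacing this $x$ by $\tilde Q_n$ then costs at most $1$.

Outside $\mathcal G_n$, we use $|F|\le\#\mathcal B\le Cn^K$. Altogether,
$$|\mathbf 1\{T_n\in\mathcal C\}-F|\le F^\partial+\mathbf 1_{\mathcal E_n^c}+\mathbf 1_{\mathcal T_n^c}+Cn^K\mathbf 1_{\mathcal G_n^c}.$$
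Take expectations, and apply Lemmas 4.1, 5.2, 5.3 and 5.5 together with (5.2). The design enters the constants of these results only through $\alpha$ and $(b_m)$. Finally, $\pi_n(\gamma)\to0$ because $\hat\Theta_n\to\Theta$ a.s.

(ii) Since $\min\{1,x\}\le x^{p-2}$, we have $\varepsilon_n=O(n^{1-p/2})$. Put $n_1=\lceil\gamma n\rceil$. By (2.1), for large $n$,
$$\pi_n(\gamma)\le\mathbb P\big(\min_kN_{n_1,k}<n_1^{1/4}\big)+\sum_k\mathbb P\Big(\sup_{j\ge n_1^{1/4}}\Big|\frac1j\sum_{i=1}^j\eta^k_i\Big|>\frac\gamma{2K}\Big).$$
The first term is $O(n^{-1/2})$ by Condition C. The second is $o(n^{-(p-1)/4})$ by Lemma B.2. For $p\le3$, both are $O(n^{1-p/2})$.

(iii) The integer $N_{n,k}$ never lies in the open interval $(\lfloor nv_k\rfloor,\lfloor nv_k\rfloor+1)$. The approximating normal law gives this interval a mass of order $n^{-1/2}$. For the last claim, the same law gives the half-line $(-\infty,n^{1/4})$ an exponentially small mass. ∎

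**Remark 5.1.** The rank condition on $H$ cannot be dropped. The joint limit in Theorem 3.1(ii) is carried by the diagonal, which is convex, whereas $\mathbb P(D_n=0)$ does not tend to one under the assumptions of Proposition 4.1. The joint behaviour is described by Theorem 5.1 for one vector and by Theorem 4.1 for the difference, which is $O_P(n^{-1/2})$.

### 5.3 Example: Track-and-Stop

Consider arms in a regular one-parameter exponential family, parametrized by their means, with arm $1$ the unique best arm. Take $\nu=0$ and let $\rho=w^\star$ be the optimal proportions of Garivier and Kaufmann (2016), extended measurably where they are undefined.

Their **D-Tracking** rule samples a least sampled arm if some count is below $\sqrt m-K/2$. Otherwise it samples an arm maximizing $m\hat\rho_{m,k}-N_{m,k}$. It satisfies (3.1) with $\alpha=0$ and $b_m=\sqrt m$. This threshold lies outside the range $o(\sqrt m)$ of Yagouti et al. (2026). By Lemma A.3(a), all counts tend to infinity and Condition C holds.

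It remains to check that $w^\star$ is smooth near $\Theta$. Write $\mathrm{kl}$ for the Kullback–Leibler divergence. For $k\ge2$, put
$$\mu_k(x)=\frac{\theta_1+x\theta_k}{1+x},\qquad h_k(x)=\mathrm{kl}(\theta_1,\mu_k(x))+x\,\mathrm{kl}(\theta_k,\mu_k(x)).$$
Theorem 5 of Garivier and Kaufmann (2016) states that $w^\star$ is proportional to $(1,x_2,\dots,x_K)$, where $x_k=h_k^{-1}(y)$ and $y>0$ is the unique solution of
$$\sum_{k\ge2}\frac{\mathrm{kl}(\theta_1,\mu_k(x_k))}{\mathrm{kl}(\theta_k,\mu_k(x_k))}=1 .$$
We have $h_k'(x)=\mathrm{kl}(\theta_k,\mu_k(x))>0$, and each ratio has a positive derivative in $x_k>0$. By the implicit function theorem, $w^\star$ is smooth and positive near $\Theta$.

Consequently $N_n-nw^\star(\hat\Theta_n)$ is $O_P(1)$, and it is $O(\log n)$ almost surely. Every smooth statistic satisfies the Berry–Esseen bound $O(n^{-1/2})$.

## 6 Test Statistics

Consider binary responses with $\theta_1=\dots=\theta_K\in(0,1)$. Let $z_k$ be the observed success rate of treatment $k$, and put $w=N_n/n$ and $\bar z=\sum_kw_kz_k$. Pearson's statistic is
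$$\mathcal X_n=\frac{n\sum_kw_k(z_k-\bar z)^2}{\bar z(1-\bar z)},$$
with any convention when it is undefined. Yagouti (2025) shows that it converges in law to $\chi^2_{K-1}$.

**Corollary 6.1.** *Under (3.1), (B1), (B2) and Condition C,*
$$\sup_x\big|\mathbb P(\mathcal X_n\le x)-\mathbb P(\chi^2_{K-1}\le x)\big|=O(n^{-1/2}).$$

*Proof.* Let $\mathsf Bz=(z_k-z_K)_{k<K}$. The squared $w$-weighted Euclidean distance from $z$ to $\ker\mathsf B$ can be written in two ways:
$$\sum_kw_k(z_k-\bar z)^2=(\mathsf Bz)^\top\big(\mathsf B\operatorname{diag}(w)^{-1}\mathsf B^\top\big)^{-1}\mathsf Bz .$$
So $\mathcal X_n$ is the squared Euclidean norm of
$$T_n=\sqrt n\,\big[\bar z(1-\bar z)\,\mathsf B\operatorname{diag}(w)^{-1}\mathsf B^\top\big]^{-1/2}\mathsf Bz .$$
We have $\mathsf B\Theta=0$, and $z=\hat\Theta_n+O(1/n)$ when $r_n$ is small. Thus $T_n$ is smooth, with $H_1=(\mathsf BV\mathsf B^\top)^{-1/2}\mathsf B$ and $H_2=0$. Its limiting covariance is the identity. Apply Theorem 5.1(ii) to Euclidean balls. ∎

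## 7 Conclusion

Designs of ERADE type stay within a stochastically bounded number of patients of their estimated target. Under third moments and Condition C, their statistics are normal to the same order $n^{-1/2}$ as in a trial with fixed sample sizes. Neither order can be improved.

The results concern a fixed number of treatments, a positive target and a deterministic sample size. They do not cover the continuous rules of Zhang (2026), whose correction vanishes near the target. Rates for those rules, for sparse targets and at stopping times are left open.

## A Technical Lemmas

**Lemma A.1.** *Let $(y_m)$ be i.i.d., bounded below by $-c$, with negative mean. Put $\mathcal L_n=\max_{0\le\ell\le n}\sum_{m=\ell+1}^ny_m$.*

*(i) $\mathcal L_n=O_P(1)$. If $y_1$ has finite variance, then $\sup_n\mathbb E\mathcal L_n<\infty$.*

*(ii) If $\mathbb E|y_1|^p<\infty$ for some $p\ge1$, then $\mathcal L_n=o(n^{1/p})$ a.s.*

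*(iii) If $y_1$ has an exponential moment, then $\mathcal L_n=O(\log n)$ a.s.*

*Proof.* By time reversal, $\mathcal L_n$ is stochastically dominated by $\sup_{j\ge0}(y_1+\dots+y_j)$, which is finite a.s. With Lemma B.1, this gives (i).

We have $\mathcal L_n=(\mathcal L_{n-1}+y_n)^+$. The gaps $\tau_i$ between successive zeros are therefore i.i.d. copies of $\tau=\min\{j\ge1:y_1+\dots+y_j\le0\}$. Since $\mathcal L$ decreases by at most $c$ per step, $\mathcal L_n\le c\max_{i\le n}\tau_i$.

In case (ii), $\mathbb E\tau^p<\infty$ by Lemma B.1. In case (iii), $\mathbb P(\tau>j)\le\mathbb P(y_1+\dots+y_j>0)$ decays exponentially. Borel–Cantelli gives both conclusions. ∎

**Lemma A.2.** *Assume (A2). There is a random vector $\zeta\in\mathbb R^d$, not depending on $n$, with moments of all orders and $\mathbb P(|\zeta|<1)>0$, for which (5.3) holds for all large $n$.*

*Proof.* Let $\chi_k(u)=\mathbb E\exp(\mathrm i\langle u,\bar\eta^k_1\rangle/\sqrt n)$. The variables $|\bar\eta^k_1|^2$ are uniformly integrable in $n$, and their covariance matrices tend to $V_k$. A second-order expansion therefore gives $c_1>0$ such that, for large $n$ and $|u|\le c_1\sqrt n$,
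$$|\chi_k(u)-1|\le1/2,\qquad |\chi_k(u)|\le e^{-c|u|^2/n}.$$

On this ball put $\psi_k=n\log\chi_k$. At $0$, this function and its gradient vanish, and its Hessian is $-V_k+O(\varepsilon_n)$. By the chain rule, Lyapunov's inequality and (5.1), each derivative of order $i\ge3$ is bounded by
$$C_in^{1-i/2}\,\mathbb E|\bar\eta^k_1|^i\le C_i'\varepsilon_n .$$

For $u=(u_k)_k\in\mathbb R^d$, put
$$\Psi(u)=\sum_k\frac{a_k}n\psi_k(u_k),\qquad \Psi_0(u)=-\tfrac12u^\top\Sigma u,\qquad \tau=\varepsilon_n+\frac{|a-nv|}n\le C .$$
On $|u|\le c_1\sqrt n$, both $\Psi$ and $\Psi_0$ have real part at most $-c|u|^2$. By Taylor's formula, all derivatives of $\Psi-\Psi_0$ of orders $0$ to $d+2$ are bounded there by $C\tau(1+|u|)^3$. Hence the same derivatives of
$$e^\Psi-e^{\Psi_0}=(\Psi-\Psi_0)\int_0^1e^{s\Psi+(1-s)\Psi_0}\,ds$$
are bounded by $C\tau e^{-c|u|^2}$.

Let $\phi\not\equiv0$ be a smooth nonnegative function supported in $\{|u|\le c_1/4\}$, and let $\zeta$ have density proportional to $|\hat\phi|^2$. This density decreases rapidly and is positive at $0$. Its characteristic function $\chi$ is smooth and supported in $\{|u|\le c_1/2\}$.

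The characteristic functions of $Z(a)/\sqrt n$ and $\mathcal N(0,\Sigma)$ differ by
$$\chi(u/\sqrt n)\big(e^{\Psi(u)}-e^{\Psi_0(u)}\big)+\big(\chi(u/\sqrt n)-1\big)e^{\Psi_0(u)} .$$
The factor $\chi(u/\sqrt n)-1$ and its derivatives are $O(n^{-1/2}(1+|u|))$, and $n^{-1/2}\le C\tau$. So all derivatives of this difference up to order $d+2$ have $L^1$ norm at most $C\tau$. By Fourier inversion, the two densities differ at $y$ by at most $C\tau(1+|y|)^{-d-2}$. Rescaling gives (5.3). ∎

**Lemma A.3.** *Condition C holds in each of the following cases, where $m_1$ and $c>0$ are constants.*

*(a) For $m\ge m_1$, patient $m+1$ receives a least sampled treatment whenever $\min_kN_{m,k}<(2m)^{1/4}$. In this case $\min_kN_{n,k}\ge n^{1/4}$ for all large $n$.*

*(b) $p_{m+1,k}\ge c\hat\rho_{m,k}$ for all $k$ and $m\ge m_1$, and the coordinates of $\rho$ are bounded away from zero.*

*(c) $p_{m+1,k}\ge c\hat\rho_{m,k}$ for all $k$ and $m\ge m_1$; the responses are binary, with $\theta_k,\theta_{0,k}\in(0,1)$ and $\nu>0$; and $\rho_k(z)\ge c\min_jz_j(1-z_j)$.*

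*Proof.* (a) Suppose $\min_kN_{n,k}<n^{1/4}$ with $n\ge2m_1$. Then every step from $n/2$ to $n$ increases a count that is below $n^{1/4}$. There are at most $K(n^{1/4}+1)$ such steps, which is a contradiction for large $n$.

(b), (c) We claim that, with probability $1-O(1/n)$, we have $p_{m,k}\ge n^{-1/2}$ for all $k$ and all $n_0<m\le n$. This is clear in case (b).

In case (c), choose a large constant $C$. By Hoeffding's inequality, with probability $1-O(1/n)$, all estimates based on at least $C\log n$ stack entries stay in a fixed compact subset of $(0,1)$. Estimates based on fewer entries satisfy $\hat\theta(1-\hat\theta)\ge c/\log n$, because $\nu>0$. The claim follows.

The process $\exp\{(1-e^{-1})\sum_{m\le n}p_{m,k}-N_{n,k}\}$ is a supermartingale starting at $1$. By Markov's inequality,
$$\mathbb P\Big(N_{n,k}<n^{1/4},\ \sum_{m\le n}p_{m,k}\ge\sqrt n/2\Big)\le\exp\{n^{1/4}-\sqrt n/4\}.$$
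Together with the claim, this gives Condition C. ∎

When $\alpha>0$, the designs of Hu et al. (2009), Alkhnefr et al. (2025) and Example 5.1 of Yagouti (2025) satisfy $p_{m+1,k}\ge\alpha\hat\rho_{m,k}$ after their initial phase. Case (c) then covers all the targets of Example 2.1.

## B General Probability Results

**Lemma B.1 (Kingman, 1962; Gut, 1974).** *Let $(y_m)$ be i.i.d. with mean $-\mu<0$. Then*
$$\mathbb E\sup_{j\ge0}(y_1+\dots+y_j)\le\frac{\operatorname{Var}(y_1)}{2\mu}.$$
*If $\mathbb E(y_1^+)^p<\infty$ for some $p\ge1$, then $\min\{j\ge1:y_1+\dots+y_j\le0\}$ has a finite moment of order $p$.*

**Lemma B.2 (Baum and Katz, 1965).** *Let $(y_m)$ be i.i.d. and centred, with $\mathbb E|y_1|^p<\infty$ for some $p>1$. For every $x>0$,*
$$\sum_{j\ge1}j^{p-2}\,\mathbb P\Big(\sup_{i\ge j}\frac{|y_1+\dots+y_i|}i>x\Big)<\infty .$$
*These probabilities are nonincreasing in $j$, so they are $o(j^{1-p})$.*

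**Lemma B.3.** *For every convex $\mathcal K\subset\mathbb R^d$ and all $r,R>0$,*
$$\operatorname{vol}\{y:|y|\le R,\ \operatorname{dist}(y,\partial\mathcal K)\le r\}\le C_d\,rR^{d-1}.$$

*Proof.* The $r$-neighbourhood of $\partial\mathcal K$ has standard Gaussian measure at most $C_dr$ (Bhattacharya and Rao, 1976, Corollary 3.2). The Gaussian density is bounded below on the unit ball, which gives the case $R=1$. The general case follows by scaling. ∎
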